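# The Exact Number of Outputs Needed by Multi-Class Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multi-class kernel machine computes a few affine functions of a feature vector and turns them into a category. This report determines how many such outputs are necessary when the kernel is arbitrary and the rule applied to the outputs is also arbitrary, and may be fitted to the data. Suppose that the category is a fixed function $f$ of the signs of $m$ hyperplanes with margin $\gamma$. We prove that $K$ outputs can guarantee a margin polynomial in $\gamma$ if and only if $f$ is a function of $K$ parities of these signs. With fewer outputs, every kernel meets a problem on which the margin falls to $\exp(-c\ln^2(1/\gamma)/\ln\ln(1/\gamma))$, and this rate cannot be improved in general. Consequently, the $Q$-category problems separable by the one-versus-all scheme, by a multi-class SVM and by the one-versus-one scheme require exactly $\lceil\log_2Q\rceil$, $Q-1$ and $Q(Q-1)/2$ outputs. In the last two cases, the loss is exponential in $Q/K$ already for margins polynomial in $1/Q$.

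**Key-words:** Multi-class support vector machines, decomposition schemes, kernels, margin lower bounds, linear sketches

## 1 Introduction

Support vector machines have been extended to $Q\ge3$ categories in two ways. Decomposition schemes combine binary machines: one per category, one per pair of categories, or one per column of a code [1]. Multi-class SVMs (M-SVMs) train $Q$ scores jointly [22, 7, 16]. Guermeur [12] analysed the M-SVMs through their common architecture, and bounded their capacity by simulating them with a network that has one large margin threshold unit for each pair of categories. His aim was to compare the existing machines and to design new ones. His construction raises the converse question. Can the $Q(Q-1)/2$ hidden units of this network be replaced with $Q$ scores, or with any smaller layer, at the price of a change of kernel? In a fixed feature space, the pairwise scheme is known to be strictly more expressive than the M-SVMs when $Q$ is large [9]. With a rich kernel, on the other hand, the usual schemes perform similarly in experiments [20], and a single output can label any finite sample. What matters is therefore how much margin is left.

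We answer this question for every network with one hidden layer of large margin threshold units. The competing machine may use any kernel, and may process its outputs in any way. The number of outputs it needs is an invariant of linear algebra over $\mathbb F_2$. A polynomial kernel can multiply hidden units together, and we show that no kernel can save more outputs than this does. In particular, not one of the $Q(Q-1)/2$ pairwise units can be saved.

Section 2 gives the framework and states the main theorem. Section 3 reduces an arbitrary kernel to a polynomial map in $m$ variables. Section 4 shows that such a map must confuse certain orthants, which proves the theorem, and then shows that the rate is optimal. Section 5 applies the results to the multi-class architectures. Section 6 compares them with earlier approaches.

## 2 Guaranteed Margin for Multi-Class Kernel Machines

The description space $\mathcal X$ is the unit ball of $\ell_2$. A *problem* is a finite set $S$ of labelled points of $\mathcal X$ in which at least two categories occur. A *feature map* is any map $\Phi$ from $\mathcal X$ into the unit ball of a real Hilbert space. No regularity is assumed. Throughout, $0<\gamma\le1$.

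**Definition 1 (Machine with $K$ outputs)** *A machine with $K$ outputs on $\Phi$ is a classifier $x\mapsto\psi(W\Phi(x)+b)$, where $W$ is a bounded linear map into $\mathbb R^K$, $b\in\mathbb R^K$, and $\psi$ is any map from $\mathbb R^K$ to the categories. It has margin $\theta$ on $S$ if $\psi(W(\Phi(x)+v)+b)=y$ whenever $(x,y)\in S$ and $\|v\|<\theta$.*

This includes the M-SVMs, output codes with any decoding rule, and neural networks of any depth whose first layer has $K$ units. The best margin of such a machine on $S$ is

$$\mathrm{mar}_K(\Phi,S)=\sup_{\|W\|\le1}\ \min_{\substack{(x,y),(x',y')\in S\\ y\ne y'}}\tfrac12\,\|W\Phi(x)-W\Phi(x')\|,\tag{1}$$

where $\|W\|$ is the operator norm. Indeed, if a machine has margin $\theta$, then balls of radius $\theta$ around points of different categories have disjoint projections on $(\ker W)^\perp$. Conversely, given $W$, one can take for $\psi$ the nearest neighbour rule.

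**Definition 2 (Guaranteed margin)** *For a family $\mathcal P$ of problems,*

$$\Gamma_K(\mathcal P)=\sup_\Phi\ \inf_{S\in\mathcal P}\ \mathrm{mar}_K(\Phi,S).$$

The kernel may thus depend on the family, and $W$, $b$ and $\psi$ may depend on the problem. For a nonempty family, $\Gamma_K(\mathcal P)\le1$.

**Definition 3 (Margin network)** *A unit is a function $g(x)=\langle w,x\rangle+b$ with $\|w\|\le1$. A network with $m$ units is given by a nonconstant map $f$ from a subset of $\{-1,1\}^m$ to the categories. A problem $S$ is a $\gamma$-problem of $f$ if there are units $g_1,\dots,g_m$ such that every $(x,y)\in S$ satisfies*

$$\min_j|g_j(x)|\ge\gamma,\qquad y=f(\operatorname{sign}g_1(x),\dots,\operatorname{sign}g_m(x)).$$

*The guaranteed margin of this family is denoted by $\Gamma_K(f,\gamma)$.*

**Definition 4 (Parity dimension)** *The parity dimension $d(f)$ is the least $d$ for which there are sets $J_1,\dots,J_d\subset\{1,\dots,m\}$ such that, on its domain, $f(s)$ is a function of the $d$ products $\prod_{j\in J_k}s_j$.*

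This is the deterministic linear sketch complexity of $f$ over $\mathbb F_2$. For a total Boolean function it is the Fourier dimension (see [13]). Clearly $d(f)\le m$.

**Theorem 1** *For every $m$ there are $c,\gamma_0>0$ such that every network $f$ with $m$ units has the following properties.*

*(1) If $K\ge d(f)$, then $\Gamma_K(f,\gamma)\ge(\gamma/4)^m$.*

*(2) If $K<d(f)$ and $\gamma\le\gamma_0$, then*

$$\Gamma_K(f,\gamma)\le\exp\left(-c\,\frac{\ln^2(1/\gamma)}{\ln\ln(1/\gamma)}\right).\tag{2}$$

The first part is elementary. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. A unit with $|b|>1$ has constant sign on $\mathcal X$ and can be replaced with the constant $\pm1$, so we may assume $|b|\le1$. Then $g/2$ is a linear form of norm at most $1$ in $(x,1)/\sqrt2$, and the constant $1$ is such a form of norm $\sqrt2$. Taking tensor products gives the following fact.

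**Lemma 1** *If $p$ has degree at most $n$, then $p(g_1/2,\dots,g_m/2)$ is a linear form of norm at most $2^{n/2}\|p\|_1$ in the feature map $((x,1)/\sqrt2)^{\otimes n}$.*

Apply this with $n=m$ to the $d(f)$ products $\prod_{j\in J_k}(g_j/2)$. They define a map $W$ with $\|W\|\le\sqrt m\,2^{m/2}\le2^m$. On a $\gamma$-problem, each product has modulus at least $(\gamma/2)^m$, and two points of different categories give opposite signs to one of them. This proves part (1).

## 3 Reduction to Polynomial Maps

We call a real polynomial map $G=(G_1,\dots,G_K)$ on $\mathbb R^m$ *normalized* if $\|G_k\|_1\le1$ for all $k$. For $s\in\{-1,1\}^m$, let

$$O_s(\delta)=\{z\in\mathbb R^m:\ \delta\le s_jz_j\le1\text{ for all }j\}.$$

**Theorem 2** *Let $\delta=16\sqrt m\,\gamma\le1$ and $0<\theta<\Gamma_K(f,\gamma)$. There is a normalized map $G$ such that $\|G(z)-G(z')\|\ge\theta$ whenever $z\in O_s(\delta)$, $z'\in O_{s'}(\delta)$ and $f(s)\ne f(s')$.*

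Kernels are usually symmetrized by averaging, as in [8]. Averaging is not available here, because the decision regions of $\psi$ need not be convex. We use Ramsey's theorem and then remove the dependence on order, a plan borrowed from the work of Fang, Hambardzumyan, Harms and Hatami on communication complexity [10]. We need the product Ramsey theorem [11, Section 5.1]:

*For all $p,q,M$ there is $M'$ with the following property. For every $q$-colouring of the $p$-tuples of two-element subsets of $\{1,\dots,M'\}$, there are sets $A_1,\dots,A_p$ of size $M$ such that all tuples whose $i$-th member is contained in $A_i$ for every $i$ have the same colour.*

**Proof** Choose $\Phi$ and $\theta_1>\theta$ such that $\mathrm{mar}_K(\Phi,S)\ge\theta_1$ for all $\gamma$-problems $S$. Fix an integer $n$, large in terms of $m,K,\delta,\theta$. Let $I$ be a set of $mn$ positions, divided into $m$ blocks of size $n$. Using orthonormal vectors $e_{i,t}$, map each word $a\in\{1,2,\dots\}^I$ to

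$$x(a)=(mn)^{-1/2}\sum_{i\in I}e_{i,a_i}\in\mathcal X.$$

Given a reference word $a^0$, let $\phi_j(a)$ be the fraction of the positions of block $j$ at which $a$ agrees with $a^0$. Then

$$g_j(x(a))=(\phi_j(a)-1/8)/\sqrt m\tag{3}$$

defines a unit, whose weight vector is $n^{-1/2}$ times the sum of the $e_{i,a^0_i}$ over block $j$.

**First symmetrization.** A tuple of two-element sets of letters, one for each position, spans a box of $2^{|I|}$ words. Colour the tuple by the Gram matrix of the corresponding vectors $\Phi(x(a))$, listed in lexicographic order and rounded to precision $1/M$. Take homogeneous sets of size $M+1$ and delete the largest letter of each, obtaining sets $A_i$.

Two words $a,a'\in\prod_iA_i$ lie in a box of the common colour in which each shared letter is the smaller letter of its pair. Their inner product is therefore determined, up to $1/M$, by the pattern $\operatorname{sign}(a-a')\in\{-,0,+\}^I$. Rename the letters of each $A_i$ as $1,\dots,M$ in increasing order, and let $M\to\infty$ along a subsequence. We obtain a positive semidefinite kernel on all words, of the form

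$$\langle\Phi_*(a),\Phi_*(a')\rangle=\kappa(\operatorname{sign}(a-a')).$$

Take $a^0=(1,\dots,1)$. Let $S_*$ be the set of words of $\{1,\dots,n\}^I$ at which the numbers (3) have modulus at least $\gamma$ and signs in the domain of $f$, labelled by $f$. Renaming letters preserves agreements, so $S_*$ corresponds to a $\gamma$-problem for each $M\ge n$. The quantity (1) is a continuous function of the Gram matrix, since the feature vectors can be replaced with the columns of its square root. Hence $\mathrm{mar}_K(\Phi_*,S_*)\ge\theta_1$.

**Second symmetrization.** Fix a position $i$ and the letters of $a$ and $a'$ at the other positions. Let $u_t$ be $\Phi_*(a)$ for $a_i=t$, and let $v$ be $\Phi_*(a')$ for $a'_i=M+1$. The $u_t$ have equal norms and equal mutual inner products. The mean of $u_1,\dots,u_M$ is therefore within $2/\sqrt M$ of the mean of $u_{M+2},\dots,u_{2M+1}$. Take inner products with $v$ and let $M\to\infty$. This shows that $\kappa$ does not distinguish $-$ from $+$ at position $i$.

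The kernel thus depends only on the set of agreements, and Möbius inversion gives

$$\langle\Phi_*(a),\Phi_*(a')\rangle=\sum_{T\subset I}\lambda_T\,\mathbf 1_{\{a_T=a'_T\}},\qquad\sum_T\lambda_T\le1.$$

For a given $T$, let $v_t$ be the sum of $(-1)^{\sum_{i\in T}a_i}\Phi_*(a)$ over the words with letters in $\{1,2\}$ on $T$ and equal to $t$ elsewhere. Then $\langle v_t,v_{t'}\rangle=2^{|T|}\lambda_T$ for $t\ne t'$. The common inner product of a bounded infinite sequence is nonnegative, so $\lambda_T\ge0$. We may therefore take

$$\Phi_*(a)=\sum_T\sqrt{\lambda_T}\;e_{T,a_T},$$

with orthonormal vectors $e_{T,a_T}$.

**Concentration.** Choose $W$ with $\|W\|\le1$ which keeps the categories of $S_*$ at distance at least $2\theta$. Its rows $w^k$ have norm at most $1$. Put

$$H^k_T=\sqrt{\lambda_T}\,\langle w^k,e_{T,a^0_T}\rangle,\qquad \iota_i^k=\sum_{T\ni i}2^{-|T|}|H_T^k|.$$

By the Cauchy-Schwarz inequality, $\sum_T|H_T^k|\le1$, and so $\sum_i\iota_i^k\le1$. Call a position $i$ *frozen* if $\iota_i^k>n^{-1/2}$ for some $k$. At most $K\sqrt n$ positions are frozen.

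For $z\in[-1,1]^m$, set $p_i=0$ at frozen positions and $p_i=(1+z_j)/8$ at the other positions of block $j$. Define

$$G_k(z)=\sum_TH_T^k\prod_{i\in T}p_i.$$

This map is normalized. Draw the letters of $a$ independently, with $a_i=1$ with probability $p_i$ and $a_i$ uniform on $\{2,\dots,n\}$ otherwise. Split $\langle w^k,\Phi_*(a)\rangle$ into the terms with $a_T\ne a_T^0$ and those with $a_T=a_T^0$.

Every value of $a_T$ other than $a^0_T$ has probability at most $1/(n-1)$. By the Cauchy-Schwarz inequality, the first part has second moment at most $1/(n-1)$.

The second part has mean $G_k(z)$. Since $p_i\le1/4$, its variance is at most

$$\sum_{T\cap T'\ne\emptyset}|H_T^k||H_{T'}^k|\,4^{-|T\cup T'|}\le\sum_{i\text{ not frozen}}(\iota_i^k)^2\le n^{-1/2},$$

where $T$ and $T'$ range over sets without frozen positions.

Finally, $\phi_j(a)$ has variance at most $1/n$, and its mean is within $K/\sqrt n$ of $(1+z_j)/8$. As $n$ is large, Chebyshev's inequality provides a word $a$ with

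$$\|W\Phi_*(a)-G(z)\|\le\theta/2,\qquad\max_j|\phi_j(a)-(1+z_j)/8|\le\delta/16.$$

If $z\in O_s(\delta)$ with $s$ in the domain of $f$, then by (3) this word belongs to $S_*$ and has category $f(s)$. The triangle inequality concludes the proof. ∎

## 4 Polynomial Maps and Parity Dimension

We now show that a normalized map with $K$ components can reveal at most $K$ parities of the signs of its argument. In logarithmic coordinates, we find a region where the Jacobians of the map are nearly monomials. There, a small change of variables makes the map almost constant along a complex subtorus of codimension at most $K$. The real points of this subtorus lie in different orthants.

### 4.1 Definitions

In Sections 4.1 to 4.3, $L$ is sufficiently large in terms of $m$, and the constants in $O(\cdot)$ depend only on $m$. We set

$$A=m(2m+2)+1,\qquad\bar\omega=(-5L,\dots,-5L),\qquad B(\rho)=\{\omega\in\mathbb R^m:\|\omega-\bar\omega\|_\infty\le\rho\}.$$

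The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^m$, and $\nabla$ is the holomorphic gradient. Vectors and exterior products carry their Hermitian norms. The orthogonal projection on a subspace $N\subset\mathbb R^m$, extended to $\mathbb C^m$, is $P_N$. Given $\omega_0\in\mathbb R^m$, the *tube* of radius $\rho$ is $\mathcal T(\rho)=\{\zeta\in\mathbb C^m:\|\operatorname{Re}\zeta-\omega_0\|<\rho\}$.

**Definition 5 (Admissible function)** *A holomorphic function on a tube, with scalar or vector values, is admissible if it is $2\pi\mathrm i\mathbb Z^m$-periodic and commutes with complex conjugation.*

**Definition 6 ($\epsilon$-monomial)** *A function $\Omega$ on a tube is an $\epsilon$-monomial with exponent $\alpha\in\mathbb Z^m$ if there is a constant $\Omega^0\ne0$ such that $\|e^{-\langle\alpha,\zeta\rangle}\Omega(\zeta)-\Omega^0\|\le\epsilon\|\Omega^0\|$ throughout the tube.*

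**Definition 7 (Short subspace)** *A subspace $N\subset\mathbb R^m$ of codimension $j$ is short if it is the orthogonal complement of independent integer vectors $a_1,\dots,a_j$ of norm at most $2L$.*

We use three properties of a short subspace.

(a) Every vector of $N$ is within $O(L^m)$ of $2(N\cap\mathbb Z^m)$. Indeed, Cramer's rule gives a basis of $N$ made of integer vectors of norm $O(L^m)$.

(b) If $a\in\mathbb Z^m$ and $P_Na\ne0$, then

$$\|P_Na\|=\frac{\|a_1\wedge\dots\wedge a_j\wedge a\|}{\|a_1\wedge\dots\wedge a_j\|}\ge(2L)^{-m}.$$

(c) Let $\nu$ be a unit $j$-vector spanning $\Lambda^jN^\perp$. The map $u\mapsto\nu\wedge u$ is an isometry on the complexification of $N$. If $P_N\nabla F_k=0$ for $k\le j$, there is a scalar function $J$ such that, for every $F$,

$$\nabla F_1\wedge\dots\wedge\nabla F_j=J\nu,\qquad\nabla F_1\wedge\dots\wedge\nabla F_j\wedge\nabla F=J\,\nu\wedge P_N\nabla F.\tag{4}$$

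### 4.2 Lemmas

The first lemma is a variant of the isolation lemma of Klivans and Spielman [15].

**Lemma 2** *Let $Z_1,\dots,Z_r$, with $r\le m$, be finite sums of the form $\sum_{\alpha\in\mathbb N^m}w_\alpha e^{\langle\alpha,\omega\rangle}$ with $w_\alpha\ge0$. Suppose that $e^{-2\beta}\le Z_j\le1$ on $B(4L)$, where $1\le\beta\le L^2/(4m^2A\ln L)$. Then there is $\omega_0\in B(L)$ with the following property. Each $Z_j$ has a term, with $\|\alpha\|_1\le L$, which accounts for all but a fraction $O(L^{-A})$ of $Z_j(\omega)$ whenever $\|\omega-\omega_0\|\le1$.*

**Proof** Let $\mu_j(\omega)$ be the largest term of $Z_j(\omega)$. Take $\omega\in B(2L)$, and let $\alpha$ be the exponent of a largest term. Shifting all coordinates by $\mp2L$ gives

$$e^{-2\beta}\le\mu_j(\omega)\sum_{\alpha'\in\mathbb N^m}e^{-2L\|\alpha'\|_1}\le2\mu_j(\omega),\qquad\mu_j(\omega)\,e^{2L\|\alpha\|_1}\le1.$$

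Hence $\|\alpha\|_1\le D:=2\beta/L\le L$. On a segment of $B(2L)$ parallel to an axis, $\ln\mu_j$ is convex and piecewise affine, with integer slopes in $[0,D]$. It has at most $D$ breakpoints.

Let $R=A\ln L$, and draw $\omega_0$ uniformly from $B(L)$. The probability that some $\ln\mu_j$ has a breakpoint within distance $R$ of $\omega_0$ along some axis is at most $m^2DR/L\le1/2$. Fix $\omega_0$ for which this does not happen.

A largest term of $Z_j$ at $\omega_0$, with exponent $\alpha$, then remains largest at all the points $\omega_0\pm Re_i$. At $\omega_0$, the term with exponent $\alpha'$ is therefore at most $e^{-R\|\alpha'-\alpha\|_\infty}$ times as large. Within distance $1$ of $\omega_0$, the other terms have total relative size at most

$$\sum_{t\ge1}(2t+1)^me^{-(R-m)t}=O(L^{-A}).$$

∎

**Lemma 3** *Let $F_1,\dots,F_r$, with $r\le m$, be admissible on $\mathcal T(1)$. Suppose that, for each $j\le r$, the product $\nabla F_1\wedge\dots\wedge\nabla F_j$ is an $O(L^{-A})$-monomial with exponent $\alpha_j$, where $\|\alpha_j\|\le L$. Then there are a short subspace $N$ of codimension $r$ and a map $\Psi:\mathcal T(1/2)\to\mathcal T(1)$ such that:*

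*(1) $\Psi-\mathrm{id}$ is admissible, and it and its derivative are $O(1/L)$;*

*(2) $P_N\nabla(F_k\circ\Psi)=0$ for all $k\le r$.*

**Proof** Let $\rho_j=1-j/(2m)$ and $\epsilon_j=L^{-A+(2m+2)j}$, so that $\epsilon_j\le1/L$ for $j\le m$. We construct by induction a short subspace $N_j$ of codimension $j$ and a map $\Psi_j:\mathcal T(\rho_j)\to\mathcal T(1)$. They will satisfy (1) with $O(\epsilon_j)$ in place of $O(1/L)$, and (2) for $k\le j$. We start from $N_0=\mathbb R^m$, $\Psi_0=\mathrm{id}$ and $\alpha_0=0$.

Suppose stage $j<r$ is done, and write $N=N_j$ and $\tilde F_k=F_k\circ\Psi_j$. By the chain rule, the products of the first $j$ and of the first $j+1$ gradients $\nabla\tilde F_k$ are $O(L\epsilon_j)$-monomials with exponents $\alpha_j$ and $\alpha_{j+1}$. The factor $L$ comes from $e^{\langle\alpha,\Psi_j(\zeta)-\zeta\rangle}$. Put $a=\alpha_{j+1}-\alpha_j$. By (4), there is a constant vector $\eta\ne0$ such that

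$$e^{-\langle a,\zeta\rangle}P_N\nabla\tilde F_{j+1}(\zeta)=\eta+O(L\epsilon_j)\|\eta\|.\tag{5}$$

Let $\lambda$ be the mean of $e^{-\langle a,\zeta\rangle}\tilde F_{j+1}(\zeta)$ over the torus $\omega_0+2\pi\mathrm i\,\mathbb R^m/\mathbb Z^m$. It is real, by admissibility. Averaging (5) over this torus and integrating by parts gives

$$\lambda P_Na=\eta+O(L\epsilon_j)\|\eta\|.$$

Thus $\lambda\ne0$, $P_Na\ne0$ and $\|\eta\|=O(L|\lambda|)$. In particular, $N_{j+1}=N\cap a^\perp$ is short and has codimension $j+1$.

The remainder $H=\tilde F_{j+1}-\lambda e^{\langle a,\zeta\rangle}$ satisfies

$$\|P_N\nabla H\|=O(L^2\epsilon_j)\,|\lambda e^{\langle a,\zeta\rangle}|.$$

Let $\varphi(\zeta)$ be the mean of $H(\zeta+2\pi\mathrm it)$ over the compact group of $t\in N/(N\cap\mathbb Z^m)$. This function is admissible, and $P_N\nabla\varphi=0$. By (a), each $t$ has a representative of norm $O(L^m)$. The modulus of $e^{\langle a,\zeta\rangle}$ is constant in imaginary directions, so integration along segments gives

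$$\tilde F_{j+1}=\varphi+\lambda e^{\langle a,\zeta\rangle}(1+E),\qquad\sup|E|=O(L^{m+2}\epsilon_j),$$

with $E$ admissible.

It remains to absorb the factor $1+E$. Let $u=P_Na/\|P_Na\|^2$. Then $u\in N$, $\langle a,u\rangle=1$, and $\|u\|=O(L^m)$ by (b). For $\zeta\in\mathcal T((\rho_j+\rho_{j+1})/2)$, consider the equation

$$\tau=-\log\big(1+E(\zeta+\tau u)\big).$$

Its right-hand side maps the disc $|\tau|\le2\sup|E|$ into itself. By Cauchy's estimates, its Lipschitz constant in $\tau$ is $O(\epsilon_{j+1})<1$. Iteration from $\tau=0$ therefore converges uniformly to a solution $\tau(\zeta)$, which is admissible because every iterate is. On $\mathcal T(\rho_{j+1})$, the function $\tau u$ and its derivative are $O(\epsilon_{j+1})$, again by Cauchy's estimates.

Set $\Psi_{j+1}(\zeta)=\Psi_j(\zeta+\tau(\zeta)u)$. Moving along $u$ changes neither $\varphi$ nor $\tilde F_1,\dots,\tilde F_j$. Hence

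$$F_k\circ\Psi_{j+1}=\tilde F_k\quad(k\le j),\qquad F_{j+1}\circ\Psi_{j+1}=\varphi+\lambda e^{\langle a,\zeta\rangle}.$$

All these functions have zero derivative along $N_{j+1}$, which completes the induction. ∎

### 4.3 Application to the guaranteed margin

**Theorem 3** *For every $m$ there are $c,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and let $G$ be a normalized map with $K\le m$ components. Then there are a subgroup $V$ of $\{-1,1\}^m$ of index at most $2^K$ and points $z(s)\in O_s(\delta)$ such that*

$$\|G(z(s))-G(z(s'))\|\le\exp\left(-c\,\frac{\ln^2(1/\delta)}{\ln\ln(1/\delta)}\right)$$

*whenever $s$ and $s'$ lie in the same coset of $V$.*

**Proof** Let $L=\frac1{10}\ln(1/\delta)$ and $\beta_0=8^{-m}L^2/(4m^2A\ln L)$. The functions $F_k(\zeta)=G_k(e^{\zeta_1},\dots,e^{\zeta_m})$ are admissible. For $I\subset\{1,\dots,K\}$, write

$$\Omega_I=\bigwedge_{k\in I}\nabla F_k=\sum_\alpha\Omega_{I,\alpha}\,e^{\langle\alpha,\zeta\rangle},\qquad Z_I(\omega)=\sum_\alpha\|\Omega_{I,\alpha}\|\,e^{\langle\alpha,\omega\rangle},$$

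with $Z_\emptyset=1$. All coordinates in $B(4L)$ are at most $-L$, and $G$ is normalized, so $Z_{\{k\}}\le1$ there. For $k\notin I$, it follows that $Z_{I\cup\{k\}}\le Z_IZ_{\{k\}}\le Z_I\le1$ on $B(4L)$.

Choose $I$ maximal for inclusion subject to $Z_I(\bar\omega)\ge\exp(-8^{|I|}\beta_0)$. Renumber the components so that $I=\{1,\dots,r\}$, and put $\beta=8^r\beta_0$. Each function $Z$ is log-convex or identically zero. The centre $\bar\omega$ is the midpoint of any point of $B(4L)$ and its reflection. Any point of $B(2L)$ is the midpoint of $\bar\omega$ and a point of $B(4L)$. Therefore

$$Z_I\ge e^{-2\beta}\ \text{ on }B(4L),\qquad Z_{I\cup\{k\}}\le e^{-4\beta}\ \text{ on }B(2L)\quad(k>r).\tag{6}$$

Lemma 2 applies to the functions $Z_{\{1,\dots,j\}}$, $j\le r$. It gives a point $\omega_0$ around which $F_1,\dots,F_r$ satisfy the hypotheses of Lemma 3, and $\|\Omega_I(\zeta)\|\ge\frac12Z_I(\operatorname{Re}\zeta)$ on $\mathcal T(1)$. Let $N$ and $\Psi$ be given by Lemma 3. For $k\le r$, we have $P_N\nabla(F_k\circ\Psi)=0$. For $k>r$, (4), (6) and the chain rule give

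$$\|P_N\nabla(F_k\circ\Psi)\|=O\left(\frac{\|\Omega_{I\cup\{k\}}\circ\Psi\|}{\|\Omega_I\circ\Psi\|}\right)=O(e^{-2\beta}).\tag{7}$$

For $s\in\{-1,1\}^m$, choose $t\in\mathbb Z^m$ with $s_j=(-1)^{t_j}$, and set, coordinatewise,

$$z(s)=\exp\Psi(\omega_0+\pi\mathrm it).$$

By periodicity, the choice of $t$ is irrelevant. The point $\omega_0+\pi\mathrm it$ differs from its conjugate by a period, so $\Psi-\mathrm{id}$ is real there. Hence $z(s)$ is real, with signs $s$. The logarithms of the moduli of its coordinates lie in $[-6L-1,-4L+1]$, so $z(s)\in O_s(\delta)$.

Let $V=\{((-1)^{v_j})_j:\ v\in N\cap\mathbb Z^m\}$. The lattice $N\cap\mathbb Z^m$ is a direct summand of $\mathbb Z^m$ of rank $m-r$, so $V$ has index $2^r\le2^K$. If $s$ and $s'$ lie in the same coset, then by (a) they have representatives $t$ and $t+v$ with $v\in N$ and $\|v\|=O(L^m)$. Integrating (7) from $\omega_0+\pi\mathrm it$ to $\omega_0+\pi\mathrm i(t+v)$ gives

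$$\|G(z(s))-G(z(s'))\|=O(L^me^{-2\beta})\le e^{-\beta_0}.$$

∎

**Proof of Theorem 1, part (2)** Let $0<\theta<\Gamma_K(f,\gamma)$. Take $G$ from Theorem 2, and apply Theorem 3 with $\delta=16\sqrt m\,\gamma$. The cosets of $V$ are the joint level sets of at most $K$ parities. Since $K<d(f)$, some coset contains patterns $s,s'$ with $f(s)\ne f(s')$. Then $\theta\le\|G(z(s))-G(z(s'))\|$, which gives (2) after adjusting $c$. ∎

### 4.4 Optimality of the rate

The factor $\ln\ln(1/\gamma)$ in (2) comes from the length of the paths in Lemma 3. It cannot be removed.

**Theorem 4** *For $m\ge7$ there is a constant $C$ such that, for every network $f$ with $m$ units and all small $\gamma$,*

$$\Gamma_{m-1}(f,\gamma)\ge\exp\left(-C\,\frac{\ln^2(1/\gamma)}{\ln\ln(1/\gamma)}\right).$$

**Proof** Let $\ell=\ln(2/\gamma)$, so that the values $g_j/2$ have moduli in $[e^{-\ell},1]$. We output $m-7$ of them unchanged. We call the other seven $t,u_1,u_2,u_3,v_1,v_2,v_3$, and encode their signs in six outputs.

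Let $q=\ell^{-1/2}$, $n=\lceil2\ell/\ln\ell\rceil$ and $D=2\lceil\ell^{3/4}\rceil$. Define a coarse version of Newman's polynomial [18]:

$$p(t)=\prod_{j=0}^n(t^2+q^jt+q^{2j}).$$

Each factor is at least $3t^2/4$. For $t\in[e^{-\ell},1]$, each factor is at least as large at $t$ as at $-t$. For the index with $q\le t/q^j\le1$, the ratio of the two values is at least $1+2q$. Hence $\ln(p(t)/p(-t))$ has the sign of $t$ and modulus at least $q$. The six outputs are

$$U_1=u_1u_2^D,\quad U_2=u_2u_3^D,\quad U_3=u_3\,p(t),$$

$$V_1=v_1v_2^D,\quad V_2=v_2v_3^D,\quad V_3=v_3\,p(-t).$$

They have the signs of the $u_i$ and $v_i$, and their moduli are at least $\mu=\exp(-O(\ell^2/\ln\ell))$. Moreover,

$$\ln\left|\frac{U_1}{V_1}\right|-D\ln\left|\frac{U_2}{V_2}\right|+D^2\ln\left|\frac{U_3}{V_3}\right|=\ln\left|\frac{u_1}{v_1}\right|+D^2\ln\frac{p(t)}{p(-t)}.$$

Since $D^2q\ge4\ell$, this expression has the sign of $t$ and modulus at least $3\ell$. If two points give opposite signs to $t$, the logarithm of the modulus of some output therefore differs by at least $\ell/D^2$. That output differs by at least $\mu\ell/D^2$. If they give opposite signs to any other unit, an output changes sign.

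The outputs have degree $O(\ell/\ln\ell)$ and coefficient norm at most $3^{n+1}$. By Lemma 1, they define a map with $\|W\|\le e^{O(\ell)}$, and (1) gives the result. ∎

## 5 Bounds on the Number of Outputs for the Multi-Class Architectures

### 5.1 Motivations and hypotheses

Each classical architecture is designed for a family of $Q$-category problems. For each family, we ask how many outputs any other machine needs in order to handle it. The inequalities below are required for every $(x,y)\in S$ and every $l\ne y$.

**Definition 8 (Separability)** *A problem $S$ belongs to:*

- *$\mathcal P_{\mathrm{all}}(\gamma)$ if there are units $g_k$ with $g_y(x)\ge\gamma$ and $g_l(x)\le-\gamma$ (one-versus-all);*
- *$\mathcal P_{\mathrm{svm}}(\gamma)$ if there are affine scores $h_k$, all of whose differences are units, with $h_y(x)-h_l(x)\ge\gamma$ (M-SVM);*
- *$\mathcal P_{\mathrm{pair}}(\gamma)$ if there are units $g_{kl}=-g_{lk}$ with $g_{yl}(x)\ge\gamma$ (one-versus-one).*

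The second family is normalized by the control term $\max_{k<l}\|w_k-w_l\|$ of [12]. The third is the family computed by the pairwise network of [12], and it contains the second.

### 5.2 Exact number of outputs

**Theorem 5** *Fix $Q\ge3$, and let*

$$K_{\mathrm{all}}=\lceil\log_2Q\rceil,\qquad K_{\mathrm{svm}}=Q-1,\qquad K_{\mathrm{pair}}=\frac{Q(Q-1)}2.$$

*For each of the three families, the guaranteed margin is bounded below by a power of $\gamma/4$ if $K$ is at least the corresponding number. If $K$ is smaller, it is bounded above by the right-hand side of (2) for small $\gamma$, with $c$ depending on $Q$.*

**Proof** *One-versus-all.* These are the $\gamma$-problems of the network defined on the $Q$ patterns with exactly one positive sign. The parity over a set $J$ tells exactly whether the category belongs to $J$. So $K$ parities can determine the category if and only if $2^K\ge Q$, and Theorem 1 applies.

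*One-versus-one.* With $\Phi=\mathrm{id}$, projection on the span of the weight vectors of the $g_{kl}$ gives margin $\gamma$ with $Q(Q-1)/2$ outputs.

For the converse, view a sign pattern on the pairs as a tournament. Let $f$ be defined on the tournaments in which some category beats all the others, and let it return that category. Its $\gamma$-problems belong to $\mathcal P_{\mathrm{pair}}(\gamma)$.

Given fewer than $Q(Q-1)/2$ parities, there is a nonempty set $v$ of edges whose reversal changes none of them. Pick $\{k,l\}\in v$. Orient all edges at $k$ in favour of $k$. Orient each other edge at $l$ in favour of $l$ if it is not in $v$, and against $l$ if it is. Orient the remaining edges arbitrarily. Then $k$ beats all the others, and after reversing $v$, $l$ does. Hence $d(f)=Q(Q-1)/2$.

*M-SVM.* Projection on the span of the weight vectors of the $h_k-h_Q$ gives margin $\gamma$ with $Q-1$ outputs.

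For the converse, let $m=Q-1$. Let $f(s)$ be the first index $j$ with $s_j=-1$, or $Q$ if there is none. Every nonempty set of sign changes alters the category of $(1,\dots,1)$, so $d(f)=m$. Given a $\gamma$-problem of $f$, with $|g_j|\le2$ as in Section 2, set

$$h_j=-\tfrac12(\gamma/4)^{j-1}g_j\quad(j\le m),\qquad h_Q=0.$$

At a point of category $j\le m$, we have $h_j\ge2(\gamma/4)^j$, and every other score is at most $(\gamma/4)^j$. At a point of category $Q$, every other score is at most $-(\gamma/4)^m$. The problem thus belongs to $\mathcal P_{\mathrm{svm}}((\gamma/4)^m)$, and so

$$\Gamma_K\big(\mathcal P_{\mathrm{svm}}((\gamma/4)^m)\big)\le\Gamma_K(f,\gamma).$$

This change of margin parameter affects only the constants in (2). ∎

### 5.3 Large number of categories

Theorem 5 fixes $Q$ and lets $\gamma$ tend to zero. The next bound is explicit, and applies to margins polynomial in $1/Q$.

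**Theorem 6** *If $n\ge1$ is an integer with $(n+1)K\le Q-2$, then*

$$\Gamma_K(\mathcal P_{\mathrm{pair}}(\gamma))\le\Gamma_K(\mathcal P_{\mathrm{svm}}(\gamma))\le3\sqrt K\,\big(2^{14}Q^{7/2}\gamma\big)^{n/2}.$$

**Proof** Let $m=Q-1$, and restrict the last network of the preceding proof to the patterns with at most one negative sign. Its $2\gamma$-problems belong to $\mathcal P_{\mathrm{svm}}(\gamma)$, with $h_j=-g_j/2$ and $h_Q=0$. Put $\delta=32\sqrt m\,\gamma$ and $\rho=9m^{3/2}\delta^{1/2}$, so that $(2\rho)^2\le2^{14}Q^{7/2}\gamma$. We may assume $\rho\le1/2$, since otherwise the bound exceeds $1$.

By Theorem 2, it suffices to prove the following for every normalized map $G$. There are $z\in O_{(1,\dots,1)}(\delta)$ and $z'\in O_s(\delta)$, where $s$ has exactly one negative sign, such that $\|G(z)-G(z')\|_\infty\le3(2\rho)^n$.

Let $\tilde G$ be the part of $G$ of degree at most $n$, and consider the map

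$$(z,u)\mapsto\tilde G(z)+\rho^nu,\qquad u\in\mathbb R^K.\tag{8}$$

The $K\times K$ minors $M$ of its Jacobian are polynomials in $z$ of degree less than $m$. On $[0,\rho]^m$, each gradient $\nabla\tilde G_k$ has norm at most $1$, so $|M|\le1$ by Hadamard's inequality.

Choose a minor $M_*$ and a point $z^*\in[0,\rho]^m$ maximizing the upper semicontinuous function $|M(z)|\,\rho^{|\operatorname{supp}z|}$, and let $\mu=|M_*(z^*)|$. The minor formed by the variables $u$ equals $\rho^{nK}$ at $z=0$. Hence $\mu>0$ and $|\operatorname{supp}z^*|\le nK$. Since $(n+1)K<m$, there is an index $j$ with $z_j^*=0$ whose column is not used in $M_*$.

Let $\alpha$ be a multi-index. By maximality, every minor is bounded by $\mu\rho^{-\|\alpha\|_1}$ on the face of $[0,\rho]^m$ supported by $\operatorname{supp}z^*\cup\operatorname{supp}\alpha$. Markov's inequality states that $\sup|p'|\le(2m^2/\rho)\sup|p|$ on $[0,\rho]$ when $\deg p\le m$. Applying it repeatedly on this face gives

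$$|\partial^\alpha M(z^*)|\le\mu\,(2m^2/\rho^2)^{\|\alpha\|_1}.$$

For $\|z-z^*\|_\infty\le9\delta$, Taylor's formula then yields

$$|M(z)-M(z^*)|\le\mu\,(e^{18m^3\delta/\rho^2}-1)\le\mu/4.$$

In this neighbourhood, $M_*$ does not vanish and $|M|\le2|M_*|$ for every minor.

Define a vector field as follows. The variable $z_j$ decreases at unit speed, the $K$ variables of $M_*$ move so as to keep (8) constant, and the others stay fixed. By Cramer's rule, all speeds are at most $2$. Start from $z_j=\delta$, $z_i=z_i^*+5\delta$ for $i\ne j$, and $u=0$, and follow the field for time $2\delta$. The path stays in the neighbourhood. It ends with $z'_j=-\delta$, $z'_i\ge\delta$ for $i\ne j$, and $\|u\|_\infty\le4\delta\le1$.

Thus $\|\tilde G(z)-\tilde G(z')\|_\infty\le\rho^n$. Both points lie in $[-2\rho,2\rho]^m$, where $\|G-\tilde G\|_\infty\le(2\rho)^n$. The claim follows. ∎

### 5.4 Discussion

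An M-SVM depends only on $Q-1$ differences of scores, and $Q-1<Q(Q-1)/2$ for every $Q\ge3$. By Theorem 5, the simulation of M-SVMs by the pairwise network in [12] has no converse with polynomial margin. This cannot be remedied by a new kernel, loss or control term, nor by extra scores and a trained decision rule, until there are as many outputs as pairs. Capacity estimates like those of [12] grow with the inverse square of the margin. For a machine with fewer outputs, they are therefore superpolynomial in $1/\gamma$ on some problems of $\mathcal P_{\mathrm{pair}}(\gamma)$, although one perceptron per pair solves these problems with $O(Q^2/\gamma^2)$ mistakes.

The results also justify the M-SVM architecture on its own family of problems, where none of its $Q-1$ outputs can be dropped. For $\gamma=Q^{-4}$, Theorem 6 shows that any machine with $K=o(Q)$ outputs, such as a short output code, has guaranteed margin $Q^{-\Omega(Q/K)}$.

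## 6 Alternative Approaches

Lower bounds valid for every kernel go back to Ben-David, Eiron and Simon [4], who considered one output followed by a threshold. In that setting, the intersection of two halfspaces has been studied since Minsky and Papert [17]. Sherstov [21] proved a tight logarithmic bound on the threshold degree of the intersection of two majorities, and Bun, Mande and Thaler [6] obtained a quasi-polynomial bound on the corresponding sign-rank. In the other direction, the rational approximations of [3] represent an intersection by one output with quasi-polynomial margin [14, 5]. These lower bounds concern the sign of a single function and do not cover an arbitrary rule applied to several outputs. Theorem 1 shows that an intersection of $m$ halfspaces, whose parity dimension is $m$, needs all $m$ outputs for a polynomial margin.

For multi-class models, Daniely, Sabato and Shalev-Shwartz [9] ordered the classical architectures in a fixed feature space. They also gave a polynomial lower bound on the dimension in which one-versus-all or tree classifiers can simulate an M-SVM. The convex calibration dimension of Ramaswamy and Agarwal [19] counts outputs too, but for consistency over all measurable functions, where $Q-1$ outputs always suffice. Requiring a polynomial margin on pairwise separable problems raises the number to $Q(Q-1)/2$.

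The role of parities was suggested by real algebraic geometry. In the theory of Bröcker and Scheiderer, fans of orderings show that an open orthant of $\mathbb R^m$ cannot be defined by fewer than $m$ strict polynomial inequalities (see [2]). That argument uses infinitesimals and gives no bound on a margin. Theorem 3 is a quantitative counterpart, for maps of unrestricted degree and with an arbitrary rule in place of the inequalities.

## 7 Conclusions and Future Work

The number of outputs needed to reproduce a margin network with polynomial margin, under the best kernel and the best decision rule, is its parity dimension. This gives the exact number for the three classical multi-class architectures, together with a rate of failure that is optimal for general networks.

Three questions remain open. First, our bounds concern the margin on the worst finite problem, and are not lower bounds on the probability of error of a trained machine. Second, Ramsey's theorem produces hard problems of very large dimension, and it would be useful to find small ones. Third, the constant $c$ given by our proof is exponentially small in $m$. For $\gamma$ polynomial in $1/Q$, we do not know whether the exponent $Q/K$ of Theorem 6 can be raised to $Q^2/K$ for the pairwise family.
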